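# A Disjunctive Cutting Plane Algorithm for Bilinear Programming with a Dimension-Free Number of Cuts at Fixed Relative Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to a polynomial, the worst-case number of disjunctive cuts needed to solve a bounded continuous bilinear program approximately. The variables $x\in\mathbb R^n$ and $y\in\mathbb R^m$, $n\le m$, are scaled into unit Euclidean balls, and the objective is scaled to unit norm. A lifted point $(x,y,W)$ is accepted if its optimality gap and the spectral norm of $W-xy^\top$ are at most $\epsilon$. We give a pure cutting plane algorithm that, with exactly solved convex subproblems, finds such a point or proves infeasibility after
$$\left(1+\tfrac1{n\epsilon}\right)^{O(n)}\le 2^{O(1/\epsilon)}$$
cuts. The second bound depends neither on the dimensions nor on the number of constraints. The algorithm uses the four-term disjunctions of Fampa and Lee and the separation routine of Rahimian and Mehrotra, but enumerates no vertices. For all sufficiently small $\epsilon$, we show that $(1+\frac1{n\epsilon})^{\Omega(n)}$ cuts from these disjunctions can be necessary. If the disjunctions must follow prescribed bases instead of singular vectors, an additional factor polynomial in $m$ is necessary and sufficient.

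**Keywords:** Bilinear programming, Disjunctive programming, Cutting planes, Worst-case complexity, Singular value decomposition

## 1 Introduction

We consider the bilinear program
$$\min_{x,y}\ B_0(x,y)\quad\text{s.t.}\quad B_\iota(x,y)\le0,\ \iota\in[p],\qquad \underline x\le x\le\overline x,\quad \underline y\le y\le\overline y, \tag{1}$$
where $x\in\mathbb R^n$, $y\in\mathbb R^m$, $n\le m$, and $B_\iota(x,y)$ is the sum of $x^\top A_\iota y$ and an affine function. The matrices $A_\iota$ are arbitrary. Replacing $xy^\top$ by a matrix variable $W$ leaves the equation $W=xy^\top$ as the only source of nonconvexity.

Cutting plane methods for bilinear programs with separate linear constraints on $x$ and $y$ go back to Konno (1976) and Sherali and Shetty (1980). For quadratic constraints, Saxena et al. (2010) derive disjunctive cuts from eigenvectors of the residual matrix. Fampa and Lee (2018) adapt this construction to singular vectors of $W-xy^\top$.

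Our starting point is the work of Rahimian and Mehrotra (2020). Following Owen and Mehrotra (2001), they generate these cuts at every near-optimal vertex of the relaxation, and they obtain finite termination at any positive tolerance. Their argument uses compactness and gives no bound on the number of cuts. It also works with a fixed pair of bases, so it does not explain the advantage of singular vectors that they observe numerically. They identify the choice of points to explore as the main computational issue.

Other general convergence results do not settle these questions. Bienstock et al. (2020) obtain convergence by cutting all extreme points in each round. Kojima and Takeda (2001) bound the number of rounds of successive convex relaxation, where one round imposes infinitely many inequalities. Bertsimas et al. (2023) prove finite convergence of eigenvector branching for matrix completion.

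Guarantees whose exponential part depends only on a normalized accuracy are known for methods of a different kind. Examples include dense problems (Arora et al., 1999; Frieze and Kannan, 1999) and optimization over separable states (Shi and Wu, 2012). Deligkas et al. (2018) use sampling to treat systems of polynomial inequalities. We know of no such guarantee for disjunctive cutting planes.

In this paper we measure the residual in the spectral norm, relative to the product of the Euclidean radii of the two boxes. Define
$$E:=\left(1+\frac1{n\epsilon}\right)^n,\qquad\text{so that}\qquad 1+\frac1\epsilon\le E\le e^{1/\epsilon}. \tag{2}$$
With feasibility and normalized optimality tolerance $\epsilon\le1$, we prove the following.

1. Starting from the McCormick relaxation, $E^{O(1)}$ cuts along singular vectors suffice (Theorem 1). At fixed relative accuracy, the number of cuts is therefore bounded by a constant.
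2. With any prescribed pair of orthonormal bases, $(mE)^{O(1)}$ cuts suffice (Theorem 2).
3. For $\epsilon$ below an absolute constant, both bounds are optimal for these disjunctions, up to the constants in the exponents (Theorems 3 and 4).

In particular, the worst-case number of cuts is $2^{\Theta(1/\epsilon)}$ for small $\epsilon$ and $n\ge1/\epsilon$. By comparison, basic McCormick branch-and-bound can need $2^{\Omega(n)}$ nodes at fixed relative accuracy (Example 1). Our bounds count cuts and exactly solved convex subproblems, not bit operations.

The main tool is a convex function of $(x,y,W)$ built from the singular values of the residual. Its minimizers replace the near-optimal vertices. Enforcing the leading singular pair at such a minimizer raises the function by a fixed amount, plus a term quadratic in the displacement along that pair.

Several ingredients have precedents. Charging progress to a bounded squared norm is the principle behind weak regularity (Frieze and Kannan, 1999) and correlation rounding (Barak et al., 2011). Quadratic regularization gives dimension-free bounds in level methods (Lemaréchal et al., 1995). Our main lower bound counts the constraints that a refutation must use, as in Chvátal et al. (1989) and Dadush and Tiwari (2020).

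Section 2 describes the relaxation and the cuts. Section 3 shows how to derive a target inequality from a controlled number of cuts. Section 4 presents the algorithm, Section 5 proves the lower bounds, and Section 6 concludes.

**Notation and Definitions:** We write $z=(x,y,W)$, $\|z\|^2=\|x\|^2+\|y\|^2+\|W\|_F^2$, and $R(z)=W-xy^\top$. Vector norms are Euclidean. The spectral, Frobenius and nuclear norms are $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$, and $\bullet$ is the trace inner product. We put $[d]=\{1,\dots,d\}$ and $t_+=\max\{t,0\}$. An affine function $g$ has *size* $\max\{1,|g(0)|,\|\nabla g\|\}$. A *$t$-net* of a set is a finite set that comes within distance $t$ of each of its points. All constants hidden in $O$, $\Omega$, $\Theta$ and $\operatorname{poly}$ are absolute.

## 2 The Lift-and-Project Framework

Let $r_x,r_y>0$ be the half-diagonals of the boxes in (1). Translate the boxes so that they are centered at the origin, and divide $x$ by $r_x$ and $y$ by $r_y$. The corresponding affine change of $W$ divides $R(z)$ by $r_xr_y$. For centered boxes, the inequalities of McCormick (1976) imply $|W_{ij}|\le\overline x_i\overline y_j$, and hence $\|W\|_F\le1$. After shifting and scaling the objective, the McCormick relaxation of (1) thus satisfies the following assumption.

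**Assumption 1 (Normalization).** *An instance consists of a compact convex set $S^0$ and a linear objective $c$. We have $\|\nabla c\|\le1$, and $\|x\|,\|y\|,\|W\|_F\le1$ on $S^0$.*

The feasible set is $\mathcal F=\{z\in S^0:R(z)=0\}$. We denote the current relaxation by $S$, so that $\mathcal F\subseteq S\subseteq S^0$.

**Definition 1.** *Let $\epsilon,\gamma\in(0,1]$. A point $\hat z\in S$ is $\epsilon$-feasible if $\|R(\hat z)\|_2\le\epsilon$. It is $(\epsilon,\gamma)$-optimal if, in addition, $c(\hat z)\le\min_Sc+\gamma$.*

An $\epsilon$-feasible point satisfies $|u^\top R(\hat z)v|\le\epsilon$ for all unit vectors $u,v$. For the normalized problem, it therefore passes the feasibility test of Rahimian and Mehrotra (2020) in every pair of orthonormal bases.

### 2.1 Disjunctive Cuts

For $u\in\mathbb R^n$ and $v\in\mathbb R^m$, put
$$\pi(z)=(u^\top x,\ v^\top y),\qquad q_\pm(z)=\tfrac12(u^\top x\pm v^\top y),$$
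$$\rho(z)=u^\top R(z)v=u^\top Wv-q_+^2+q_-^2 .$$
Choose breakpoints $\beta_1^\pm\le\beta_2^\pm\le\beta_3^\pm$ such that $\beta_1^\pm\le q_\pm\le\beta_3^\pm$ on $S$. For $r,s\in\{1,2\}$, the term $\mathcal T_{rs}$ consists of the points satisfying
$$\begin{aligned}
\beta_r^+\le q_+\le\beta_{r+1}^+,&\qquad \rho\le(q_+-\beta_r^+)(\beta_{r+1}^+-q_+),\\
\beta_s^-\le q_-\le\beta_{s+1}^-,&\qquad -\rho\le(q_--\beta_s^-)(\beta_{s+1}^--q_-).
\end{aligned}\tag{3}$$
The concave squares cancel, so each term is closed and convex. Every point with $\rho=0$ that respects the outer breakpoints lies in some term. Changing the sign of $u$ or $v$ only relabels the breakpoints and terms.

A *disjunctive cut along $(u,v)$* is a linear inequality valid for
$$\mathcal P=\operatorname{conv}\bigcup_{r,s}(S\cap\mathcal T_{rs}).$$
Such a cut is valid for $\mathcal F$. A *pure cutting plane algorithm* adds disjunctive cuts to $S^0$ until it outputs an $(\epsilon,\gamma)$-optimal point or the relaxation becomes empty.

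All our cuts come from the routine of Rahimian and Mehrotra (2020), which builds on Stubbs and Mehrotra (1999). We use it with the Euclidean norm.

**Algorithm 1:** $\mathtt{SepCuts}(\hat z,u,v)$

1. Let $\beta_1^\pm$ and $\beta_3^\pm$ be the minimum and maximum of $q_\pm$ on $S$, and let $\beta_2^\pm=q_\pm(\hat z)$.
2. If $\mathcal P=\emptyset$, add the cut $0\ge1$ and STOP: the instance is infeasible.
3. Let $z^*$ be the projection of $\hat z$ onto $\mathcal P$. Add the cut $\langle z^*-\hat z,z-z^*\rangle\ge0$ to $S$.

STOP always ends the entire computation. After Step 3, $S$ is nonempty, and all its points are at distance at least $\operatorname{dist}(\hat z,\mathcal P)$ from $\hat z$.

### 2.2 Motivating Example

A fixed relative tolerance does not by itself make (1) easy for spatial branching. Bertsimas et al. (2023) make a related observation for matrix completion.

**Example 1.** Let $x,y\in[-1,1]^n$, with the constraints $\sum_ix_i=0$ and $\sum_{i,j}W_{ij}\ge n^2/2$. Every point of the relaxation has $\|R(z)\|_2\ge n/2=r_xr_y/2$. After normalization, no point is $\epsilon$-feasible for $\epsilon<1/2$.

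Consider branch-and-bound that splits the interval of one variable in two and rebuilds the McCormick inequalities, with no other strengthening. Take a node of depth $t\le n/8$, and give the branched variables any admissible values. Cancel each branched $x_i$ by assigning the value $-x_i$ to a separate unbranched coordinate of $x$. Set the remaining variables to zero.

Put $W_{ij}=x_iy_j$ in the at most $2t$ rows and columns of the branched and cancelling variables, and $W_{ij}=1$ elsewhere. The McCormick inequalities hold, and $\sum_{i,j} W_{ij}\ge n^2-4tn\ge n^2/2$. The node cannot be pruned, so the tree has at least $2^{n/8}$ leaves.

## 3 Deriving Inequalities by Repeated Separation

### 3.1 Rescaling

Define
$$k=\min\{n,\lceil1/\epsilon\rceil\},\qquad \eta=1/k,\qquad D=\max\{1,\,1/(k\epsilon)\}.$$
In Sections 3 through 4.3 we multiply $x$ and $W$ by $D$. Then $\|\nabla c\|\le1$ still holds, and on $S^0$ we have
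$$\|x\|\le D,\quad\|y\|\le1,\quad\|z\|^2\le3D^2,\quad\|R(z)\|_F\le2D. \tag{4}$$
It suffices to reach $\|R(z)\|_2\le\eta$, because $\eta/D\le\epsilon$. A cut along $(u,v)$ in the new coordinates is a cut along $(Du,v)$ in the old ones.

If $D>1$, then $k=n$ and $E=(1+D)^k$. If $D=1$, then $n\epsilon\ge1$, so $E\ge2^{1/\epsilon}\ge2^{k/2}$. In both cases,
$$(2D)^k\le E^2. \tag{5}$$

**Lemma 1.** *Let $u,v$ be unit vectors, and choose the breakpoints as in Algorithm 1 at $\hat z\in S$. Every $z\in S\cap\mathcal T_{rs}$ satisfies $\rho(z)\le2D\|\pi(z)-\pi(\hat z)\|$.*

*Proof.* In the bound on $\rho$ in (3), one factor is $|q_+(z)-q_+(\hat z)|\le\|\pi(z)-\pi(\hat z)\|$. The other is at most $2D$, since $|q_+|\le D$ on $S$. ∎

### 3.2 One Pair of Directions

Let $u,v$ be unit vectors, let $g$ be affine, and let $\delta\in(0,1]$. Suppose that
$$\rho(z)\ge\delta\quad\text{for every }z\in S\text{ with }g(z)\ge0. \tag{6}$$
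Then $g<0$ on $\mathcal F$. The next procedure derives the slightly weaker inequality $g\le\delta$. Put
$$\tau=\frac{\delta}{2D},\qquad\kappa=\frac{\delta}{8D^2},\qquad\omega=\frac{\kappa\tau^2}2,\qquad\mu=\frac{\omega}{6D^2}.$$
Let $\mathcal N$ be a $(\tau/2)$-net of the disc of radius $\sqrt2D$ in $\mathbb R^2$, with $|\mathcal N|=O(D^2/\tau^2)$. Define
$$\varphi(z)=g(z)+\kappa\|\pi(z)\|^2,\qquad \varphi_b(z)=\varphi(z)-\kappa\|\pi(z)-b\|^2-\mu\|z\|^2\quad(b\in\mathcal N).$$
Each $\varphi_b$ is an affine function minus $\mu\|z\|^2$, so maximizing it is a convex problem. On $S$ we have
$$g\le\varphi\le g+\delta/4,\qquad \varphi-\omega\le\max_{b\in\mathcal N}\varphi_b\le\varphi. \tag{7}$$

**Algorithm 2:** $\mathtt{Sweep}(g,u,v,\delta)$

1. Find $(b,\hat z)$ attaining $M=\max\{\varphi_b(z):b\in\mathcal N,\ z\in S\}$.
2. If $M\le\delta/2$, return. Otherwise call $\mathtt{SepCuts}(\hat z,u,v)$ and go to Step 1.

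**Lemma 2.** *Suppose that (6) holds and $g$ has size $G$. After $\operatorname{poly}(D,G,1/\delta)$ cuts, Algorithm 2 either proves infeasibility or returns with $g\le\delta$ on $S$.*

*Proof.* Note that $\omega\le\delta/4$. On return, (7) gives $g\le\delta/2+\omega\le\delta$. Condition (6) persists as $S$ shrinks.

Consider an iteration with $M>\delta/2$ and $\mathcal P\ne\emptyset$. The function
$$\ell(z)=\varphi(z)-\kappa\|\pi(z)-\pi(\hat z)\|^2$$
is affine, with $\|\nabla\ell\|\le2G$ and $\ell(\hat z)\ge M$. Let $z\in S\cap\mathcal T_{rs}$. If $g(z)<0$, then $\ell(z)\le\delta/4\le M-\omega$. If $g(z)\ge0$, then (6) and Lemma 1 give $\|\pi(z)-\pi(\hat z)\|\ge\tau$, so by (7),
$$\ell(z)\le M+\omega-\kappa\tau^2=M-\omega.$$
Thus $\ell\le M-\omega$ on $\mathcal P$, and $\operatorname{dist}(\hat z,\mathcal P)\ge\omega/(2G)$.

Since $\hat z$ maximizes $\varphi_b$ on the convex set $S$, we have $\varphi_b(z)\le M-\mu\|z-\hat z\|^2$ on $S$. The cut therefore lowers $\max_S\varphi_b$ by at least $\mu\omega^2/(4G^2)$. This maximum is initially at most $4DG$, never increases, and is positive whenever $b$ is selected. Each $b$ is thus selected at most $1+16DG^3/(\mu\omega^2)$ times. ∎

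### 3.3 Several Orthogonal Pairs

From here through Section 4.2, fix
$$\delta=\eta/4,\qquad h=\sqrt{\eta/8}.$$
Let $u_1,\dots,u_l$ and $v_1,\dots,v_l$ be orthonormal families with $l\le6k$. Write $\pi_i,\rho_i$ for the functions associated with $(u_i,v_i)$, and put $\Pi=(\pi_1,\dots,\pi_l)\in\mathbb R^{2l}$. For an affine function $f$ and $0\le j\le l$, define
$$\Theta_j=\|\Pi\|^2+\sum_{i\le j}\rho_i-f,\qquad Q_j(\xi)=\|\xi\|^2-\sum_{i\le j}\xi_{i1}\xi_{i2},$$
where $\xi=(\xi_1,\dots,\xi_l)$ with $\xi_i\in\mathbb R^2$. For every $b\in\mathbb R^{2l}$, the function $\Theta_{j,b}=\Theta_j-Q_j(\Pi-b)$ is affine in $z$.

Let $\mathcal B=\{b\in h\mathbb Z^{2l}:\|b\|\le3D\}$ and $\theta=9\eta/16$. The procedure $\mathtt{Trim}(f)$ for these families runs in stages $j=1,\dots,l$. Stage $j$ calls
$$\mathtt{Sweep}(\Theta_{j,b}-j\theta+\delta,\ u_j,\ v_j,\ \delta)\qquad\text{for every }b\in\mathcal B.$$

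**Lemma 3.** *Suppose that $\|\Pi\|^2\le f$ on $S$ and $f$ has size $G$. After $(2D)^{O(k)}\operatorname{poly}(G)$ cuts, $\mathtt{Trim}(f)$ either proves infeasibility or returns with $\Theta_j\le4$ on $S$ for all $0\le j\le l$.*

*Proof.* Let $d_j(\xi)=\min\{Q_j(\xi-b):b\in h\mathbb Z^{2l}\}$. We have $\frac12\|\xi\|^2\le Q_j(\xi)\le\frac32\|\xi\|^2$. Rounding to the nearest lattice point gives
$$0\le d_j\le\tfrac34lh^2\le\tfrac9{16}.$$
Hence a minimizing $b$ satisfies $\|\xi-b\|^2\le9/8$. As $\|\Pi\|\le\sqrt2D$ on $S$, the minimizers for $\xi=\Pi(z)$ belong to $\mathcal B$. Consequently,
$$\max_{b\in\mathcal B}\Theta_{j,b}=\Theta_j-d_j(\Pi)\quad\text{on }S.$$
The minimization defining $d_j$ separates over the $l$ blocks, and $Q_j$ differs from $Q_{j-1}$ only in block $j$. That block contributes at most $h^2/2$ to $d_{j-1}$, so $d_{j-1}-d_j\le\eta/16$.

We claim that after stage $j$,
$$\Theta_j-d_j(\Pi)\le j\theta\quad\text{on }S. \tag{8}$$
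For $j=0$, this follows from the hypothesis. During stage $j$, any $z\in S$ with $\Theta_{j,b}(z)\ge j\theta-\delta$ satisfies
$$j\theta-\delta\le\Theta_j-d_j(\Pi)\le\Theta_{j-1}-d_{j-1}(\Pi)+\rho_j+\tfrac\eta{16}\le(j-1)\theta+\rho_j+\tfrac\eta{16}.$$
Thus $\rho_j(z)\ge\delta$, which is (6). By Lemma 2, the stage ends with $\Theta_{j,b}\le j\theta$ for all $b\in\mathcal B$. This proves (8), and gives $\Theta_j\le6k\theta+9/16<4$.

Every function passed to $\mathtt{Sweep}$ has size $\operatorname{poly}(k,D,G)$. Finally, $h\nu\in\mathcal B$ implies $\|\nu\|^2\le72kD^2$, so
$$|\mathcal B|\le\sum_{\nu\in\mathbb Z^{2l}}e^{72k-\|\nu\|^2/D^2}\le e^{72k}(3D)^{12k}.\qquad∎$$

## 4 A Dimension-Free Cutting Plane Algorithm

### 4.1 A Convex Potential and Technical Results

Put $\lambda=6D^2/\gamma$. For $\Lambda\in\mathbb R^{n\times m}$ with $\|\Lambda\|_2\le1$, define
$$\Psi_\Lambda(z)=\|x\|^2+\|y\|^2-\lambda c(z)+\Lambda\bullet R(z)-\eta\|\Lambda\|_* .$$
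In particular, $\Psi_0=\|x\|^2+\|y\|^2-\lambda c$. The function $\Psi_\Lambda(z)$ is concave in $\Lambda$. It is convex in $z$, because its quadratic part is
$$Q_\Lambda(x,y)=\|x\|^2+\|y\|^2-x^\top\Lambda y\ \ge\ \tfrac12\left(\|x\|^2+\|y\|^2\right). \tag{9}$$

We use von Neumann's trace inequality: $\Lambda\bullet R\le\sum_i\sigma_i(\Lambda)\sigma_i(R)$, where singular values are listed in nonincreasing order. Equality holds exactly when the two matrices have ordered singular value decompositions with the same singular vectors (see Lewis and Sendov, 2005). It follows that
$$\Psi(z):=\max_{\|\Lambda\|_2\le1}\Psi_\Lambda(z)=\Psi_0(z)+\sum_{i=1}^n\big(\sigma_i(R(z))-\eta\big)_+ . \tag{10}$$
Thus $\Psi$ is convex, although $R$ is not affine.

**Lemma 4.** *Let $C$ be nonempty, compact and convex. There are $\hat z\in C$ and $\hat\Lambda$ with $\|\hat\Lambda\|_2\le1$ such that $\psi:=\Psi(\hat z)=\Psi_{\hat\Lambda}(\hat z)$ and*
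$$\Psi_{\hat\Lambda}(z)\ge\psi+Q_{\hat\Lambda}(x-\hat x,\,y-\hat y)\qquad(z\in C). \tag{11}$$
*Moreover, there are ordered singular value decompositions*
$$R(\hat z)=\sum_{i=1}^n\sigma_iu_iv_i^\top,\qquad\hat\Lambda=\sum_{i=1}^n\alpha_iu_iv_i^\top,$$
*in which $\alpha_i=1$ if $\sigma_i>\eta$, and $\alpha_i=0$ if $\sigma_i<\eta$.*

*Proof.* By the minimax theorem, the continuous convex–concave function $\Psi_\Lambda(z)$ has a saddle point $(\hat z,\hat\Lambda)$ on $C\times\{\|\Lambda\|_2\le1\}$. The first-order optimality condition in $z$ gives (11). By optimality in $\Lambda$, both inequalities in
$$\hat\Lambda\bullet R(\hat z)-\eta\|\hat\Lambda\|_*\le\sum_i\alpha_i(\sigma_i-\eta)\le\sum_i(\sigma_i-\eta)_+$$
are equalities. This gives the remaining statements. ∎

Suppose that $\sigma_1>\eta$ in Lemma 4. Put $\Lambda'=\hat\Lambda-u_1v_1^\top$, and let $H$ be the first-order Taylor polynomial of $\Psi_{\Lambda'}$ at $\hat z$. Let
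$$t(z)=\tfrac12\big(u_1^\top(x-\hat x)+v_1^\top(y-\hat y)\big),\qquad J=\{j\in\mathbb Z:|j|h\le2D\},$$
and define the affine functions
$$g_j=H+4jh\,t-3j^2h^2-\psi-\delta\qquad(j\in J). \tag{12}$$

The next lemma is the key step. The half-spaces $\{g_j\ge0\}$ cover the points of $C$ that nearly satisfy the leading bilinear equation, and the potential is larger on each of them.

**Lemma 5.** *Let $C\subseteq S^0$, and suppose that $\sigma_1>\eta$.*

*(i) If $g_j(z)\ge0$, then $\Psi(z)\ge\psi+(2+j^2)\eta/8$.*

*(ii) If $z\in C$ and $u_1^\top R(z)v_1<\delta$, then $g_j(z)>\delta$ for some $j\in J$.*

*Proof.* Write $a=u_1^\top(x-\hat x)$, $b=v_1^\top(y-\hat y)$, $Q=Q_{\hat\Lambda}(x-\hat x,y-\hat y)$ and $\rho=u_1^\top R(z)v_1$. Then $t=(a+b)/2$. Since $\alpha_1=1$, we have $\|\Lambda'\|_2\le1$ and $\|\Lambda'\|_*=\|\hat\Lambda\|_*-1$. Hence
$$H+Q+ab=\Psi_{\Lambda'}=\Psi_{\hat\Lambda}+\eta-\rho. \tag{13}$$

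(i) By (9), $Q+ab\ge\frac12(a+b)^2=2t^2$. With $s=jh$, we obtain
$$\Psi\ge\Psi_{\Lambda'}\ge H+2t^2\ge H+4st-2s^2=g_j+\psi+\delta+s^2 .$$
The claim follows from $\delta+s^2=(2+j^2)\eta/8$.

(ii) By (11), (13) and $ab\le t^2$,
$$H\ge\psi+\eta-\rho-ab>\psi+3\delta-t^2 .$$
Round $t$ toward zero to a multiple $s=jh$ of $h$. Since $|t|\le2D$, we have $j\in J$. Also $s(t-s)\ge0$ and $(t-s)^2\le h^2=\delta/2$. Therefore
$$g_j>2\delta-t^2+4st-3s^2=2\delta+2s(t-s)-(t-s)^2>\delta.\qquad∎$$

### 4.2 SVD Directions

The algorithm maintains one relaxation $S$ and a number $L$ such that
$$\Psi_0\le L\quad\text{on }S. \tag{14}$$
In particular, $-L/\lambda$ is a lower bound on the objective. The following recursion decides where to generate cuts. Every cut is globally valid and is added to the same set $S$.

**Algorithm 3:** $\mathtt{Explore}(g)$

1. Let $C=\{z\in S:g(z)\ge0\}$. If $C=\emptyset$, return.
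2. Compute $\hat z,\hat\Lambda,\psi$ and the decompositions in Lemma 4. If $\sigma_1\le\eta$, output $\hat z$ and STOP.
3. If $\psi>L+6$, let $N=|\{i:\sigma_i\ge\eta\}|$, do the following, and return.
   - If $D=1$, split $[N]$ into consecutive blocks of $6k$ indices, the last possibly shorter. Call $\mathtt{Trim}(2)$ on the singular pairs of each block.
   - If $D>1$, call $\mathtt{Trim}(L+\lambda c)$ on all $n=k$ singular pairs.
4. Form the functions (12), and call $\mathtt{Explore}(g_j)$ for each $j\in J$. Then call $\mathtt{Sweep}(g,u_1,v_1,\delta)$ and return.

**Lemma 6.** *Suppose that (14) holds. If Algorithm 3 returns in Step 3, then $g<0$ on $S$.*

*Proof.* We have $\|\Pi\|^2\le\|x\|^2+\|y\|^2$. The right side is at most $2$ when $D=1$, and it is at most $L+\lambda c$ by (14). Hence Lemma 3 applies to each call. We claim that afterwards
$$\Psi_0+\sum_{i\le j}(\rho_i-\eta)\le L+6\quad\text{on }S,\qquad 0\le j\le N. \tag{15}$$

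If $D=1$, Lemma 3 bounds the sum of the $\rho_i$ over any initial segment of a block by $6$. Each complete block thus contributes at most $6-6k\eta=0$ to the sum in (15). The remaining segment contributes at most $6$.

If $D>1$, the $u_i$ span $\mathbb R^n$, so $\|x\|^2+\|y\|^2\le\|\Pi\|^2+1$. The left side of (15) is then at most $\Theta_j+L+1\le L+5$.

Now $\Psi_{\hat\Lambda}=\Psi_0+\sum_{i\le N}\alpha_i(\rho_i-\eta)$ is a convex combination of the left sides of (15). The weights are $\alpha_j-\alpha_{j+1}$, with $\alpha_0=1$ and $\alpha_{N+1}=0$. So $\Psi_{\hat\Lambda}\le L+6<\psi$ on the new relaxation. By (11), that relaxation does not meet $C$. ∎

**Lemma 7.** *Suppose that (14) holds, that $|L|\le2D^2+2\lambda D$, that $g$ has size $\operatorname{poly}(D,\lambda)$, and that $\Psi\ge L-4$ on $\{z\in S:g(z)\ge0\}$. After $(2D)^{O(k)}\operatorname{poly}(\lambda)$ cuts, $\mathtt{Explore}(g)$ does one of the following: it proves infeasibility, it outputs an $(\epsilon,\gamma)$-optimal point, or it returns with $g\le\delta$ on $S$.*

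*Proof.* *Number of calls.* By Lemma 5(i), the value $\psi$ increases by at least $(2+j^2)\eta/8$ from a call to its child with label $j$, whenever that child reaches Step 2. All these values are at least $L-4$. A call reaches Step 4 only if $\psi\le L+6$. The labels $j_1,\dots,j_d$ on the path to such a call therefore satisfy
$$\sum_{i=1}^d(2+j_i^2)\le80k .$$
Since $\sum_{j\in\mathbb Z}2^{-2-j^2}\le3/4$, the number of such sequences is at most
$$2^{80k}\sum_{d\ge0}\Big(\sum_{j\in\mathbb Z}2^{-2-j^2}\Big)^d\le4\cdot2^{80k}.$$
Hence there are at most $1+4|J|2^{80k}=(2D)^{O(k)}$ calls in total.

*Returns.* We argue by induction from the leaves of this finite recursion. A return in Step 1 or Step 3 leaves $g<0$ on $S$. In Step 4, once all children have returned, $g_j\le\delta$ holds on $S$ for every $j\in J$. Any remaining point with $g\ge0$ belongs to $C$. Lemma 5(ii) then gives (6) for $(u_1,v_1)$, and Lemma 2 gives $g\le\delta$.

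*Output.* If $\hat z$ is output, then $\|R(\hat z)\|_2\le\eta$. By (10), $\Psi_0(\hat z)=\psi\ge L-4$, so $\lambda c(\hat z)\le2D^2+4-L$. By (14), $\lambda c\ge-L$ on $S$. Thus
$$c(\hat z)-\min_Sc\le(2D^2+4)/\lambda\le\gamma.$$

*Cuts per call.* By (4) and Lemma 4, $\hat\Lambda$ has rank at most $4D^2k^2$ and spectral norm at most one. Hence $|\psi|$ and the sizes of the functions (12) are $\operatorname{poly}(k,D,\lambda)$, regardless of the depth of the call. By Lemmas 2 and 3, each call adds $(2D)^{O(k)}\operatorname{poly}(\lambda)$ cuts, apart from those added by its descendants. ∎

Let $\mathcal A$ be a $1$-net of the ball of radius $D$ in $\mathbb R^n$. If $D=1$, take $\mathcal A=\{0\}$. If $D>1$, then $n=k$, and the usual volume bound gives a net with $|\mathcal A|\le(3D)^k$.

**Algorithm 4:** Disjunctive cutting planes along singular vectors

1. Set $S=S^0$ and $L=2D^2+2\lambda D$. If $S=\emptyset$, STOP: the instance is infeasible.
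2. For each $a\in\mathcal A$, call $\mathtt{Explore}(g^a)$, where $g^a(z)=2a^\top x-\|a\|^2-\lambda c(z)-L+4$.
3. Replace $L$ by $L-1$ and go to Step 2.

**Theorem 1.** *Let Assumption 1 hold, let $\epsilon,\gamma\in(0,1]$, and suppose that the subproblems are solved exactly. Algorithm 4 outputs an $(\epsilon,\gamma)$-optimal point or proves $\mathcal F=\emptyset$ after at most*
$$(E/\gamma)^{O(1)}\ \le\ 2^{O(1/\epsilon)}\,\gamma^{-O(1)}$$
*cuts. A bound of the same form holds for the number of convex optimization problems, convex–concave saddle-point problems and singular value decompositions computed.*

*Proof.* By (4), $|c|\le2D$ on $S^0$, so (14) holds initially. We have the identity
$$\Psi_0=g^a+L-4+\|x-a\|^2+\|y\|^2 .$$
It shows that $g^a\ge0$ implies $\Psi\ge\Psi_0\ge L-4$.

While the algorithm runs, $S$ is nonempty and $\Psi_0\ge-2\lambda D$ on $S$. Hence (14) implies $L\ge-2\lambda D$, and Lemma 7 applies to each call in Step 2.

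If all these calls return, then $g^a\le\delta$ on $S$ for every $a\in\mathcal A$. Given $z\in S$, choose $a$ with $\|x-a\|\le1$. The identity gives $\Psi_0(z)\le\delta+L-2\le L-1$. Thus Step 3 preserves (14), and the algorithm stops within $2D^2+4\lambda D+1$ passes.

Multiplying by $|\mathcal A|$ and by the bound of Lemma 7 gives $(2D)^{O(k)}\operatorname{poly}(1/\gamma)$ cuts. The stated bound follows from (5) and (2). The same count covers the subproblems, since each iteration of $\mathtt{Sweep}$ solves $|\mathcal N|+O(1)$ of them and each call of $\mathtt{Explore}$ solves $O(1)$ more. ∎

### 4.3 Prescribed Bases

Now fix orthonormal bases $\bar u_1,\dots,\bar u_n$ and $\bar v_1,\dots,\bar v_m$. A *basis cut* is a disjunctive cut along multiples of some $\bar u_i$ and $\bar v_j$.

Call a procedure a *sweep for $(u,v)$* if, given any $g$ and $\delta\in(0,1]$ satisfying (6), it adds cuts until it proves infeasibility or achieves $g\le\delta$ on $S$. Algorithm 4 adds cuts only through sweeps, so it suffices to build these from basis cuts.

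**Lemma 8.** *Let $u,v$ be unit vectors, and suppose that sweeps for $(u,\pm\bar v_j)$, $j\in[m]$, are available. Then there is a sweep for $(u,v)$ that makes $\operatorname{poly}(m,D,G,1/\delta)$ calls to them, where $G$ is the size of $g$. The sizes and inverse tolerances in these calls obey a bound of the same form. The statement also holds with the roles of $x$ and $y$ exchanged.*

*Proof.* Write $\xi=u^\top x$, $\zeta_j=\bar v_j^\top y$ and $\rho_j=u^\top R(z)\bar v_j$. We use only the bounds $|\xi|,|\zeta_j|\le D$, so the proof is symmetric in $x$ and $y$. In this proof, put
$$\kappa=\frac\delta{4D^2},\qquad\delta'=\frac\delta{8m},\qquad K=\frac{D^2}{\kappa\delta'},\qquad\omega=\frac\delta{4mK}.$$
Take a grid in $[-D,D]$ of polynomial size such that every $\xi\in[-D,D]$ has a grid point $b$ with $\kappa(\xi-b)^2\le\omega/2$.

We maintain a bound $g+\kappa\xi^2\le M$ on $S$, starting from $M=4DG$. It suffices to show how to lower $M$ by $\omega/2$ whenever $M>\delta$.

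For a grid point $b$, the function
$$f_b=M-g-\kappa\xi^2+\kappa(\xi-b)^2$$
is affine, and $f_b\ge\kappa(\xi-b)^2$ on $S$. By the arithmetic–geometric mean inequality,
$$\left|(u^\top W\bar v_j-b\zeta_j)-\rho_j\right|=|(\xi-b)\zeta_j|\le D|\xi-b|\le Kf_b+\delta'\quad\text{on }S. \tag{16}$$
For each $j$ and each sign, consider the affine function
$$g'=\pm(u^\top W\bar v_j-b\zeta_j)-Kf_b-2\delta'.$$
By (16), $g'\ge0$ implies $\pm\rho_j\ge\delta'$. We may therefore call the sweep for $(u,\pm\bar v_j)$ with input $(g',\delta')$. After these $2m$ calls, (16) gives $|\rho_j|\le2Kf_b+4\delta'$ on $S$ for every $j$. Expanding $v$ in the basis yields
$$u^\top R(z)v\le2mKf_b+\delta/2\quad\text{on }S.$$
Where $g\ge0$, condition (6) now gives $f_b\ge\omega$. Where $g<0$, we have $f_b\ge M-\delta/4\ge\omega$.

Do this for every grid point. For $z\in S$, choose $b$ with $\kappa(\xi-b)^2\le\omega/2$. Then
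$$g+\kappa\xi^2=M-f_b+\kappa(\xi-b)^2\le M-\omega/2.\qquad∎$$

**Theorem 2.** *Under the hypotheses of Theorem 1, for any prescribed orthonormal bases there is a pure cutting plane algorithm that outputs an $(\epsilon,\gamma)$-optimal point or proves infeasibility with $(mE/\gamma)^{O(1)}$ basis cuts.*

*Proof.* Lemma 2 provides sweeps for $(\pm\bar u_i,\pm\bar v_j)$. One application of Lemma 8 gives sweeps for $(\pm\bar u_i,v)$, and a second gives a sweep for any pair $(u,v)$ of unit vectors. This sweep uses $\operatorname{poly}(m,D,G,1/\delta)$ basis cuts. Substitute it for Algorithm 2 in the proof of Theorem 1. ∎

### 4.4 Discussion

Return to the coordinates of Assumption 1. If $\hat z$ is $\epsilon$-feasible, then replacing $\hat W$ by $\hat x\hat y^\top$ changes the value of the $\iota$-th function by at most $\epsilon\|A_\iota\|_*$. If the valid convex constraint $\|W\|_*\le1$ is included in $S^0$, then
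$$\|R(\hat z)\|_F^2\le\|R(\hat z)\|_2\,\|R(\hat z)\|_*\le2\epsilon,$$
and the change is also at most $\sqrt{2\epsilon}\,\|A_\iota\|_F$.

For example, take $[-1,1]$ boxes and matrices with entries in $[-1,1]$, and include this constraint. For any $\chi\in(0,1]$, after $2^{O(1/\chi^2)}$ cuts we either prove infeasibility or obtain $(\hat x,\hat y)$ violating each constraint by at most $\chi nm$. This holds however many constraints there are.

The tolerance is relative. An absolute tolerance $\epsilon_{\rm abs}$ corresponds to $\epsilon=\epsilon_{\rm abs}/(r_xr_y)$, and the radii may grow with the dimension. Also, our cuts are generated at auxiliary points and need not cut off the current minimizer of $c$. The constants in the exponents are large, and we make no claim about practical performance.

## 5 Lower Bounds

The first result allows arbitrary directions, breakpoints and choices of cuts.

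**Theorem 3.** *There is an absolute constant $\epsilon_0>0$ with the following property. For all $n\le m$ and $\epsilon\le\epsilon_0$, some instance of (1) has a normalized McCormick relaxation that contains no $\epsilon$-feasible point and requires $E^{\Omega(1)}$ disjunctive cuts to become empty.*

*Proof.* Fix $d\in[n]$. Let the first $d$ coordinates of $x$ and $y$ range over the cube $[-1/\sqrt d,1/\sqrt d]^d$, and fix the others at zero. Let $\mathcal M$ be the McCormick polytope intersected with the equations $x_i=y_i$, $i\in[d]$. Identify $x$ with its first $d$ coordinates, and put $w=\sum_{i\le d}W_{ii}$.

Let $\mathcal V$ be a $\sqrt{d\epsilon}$-net of the cube. Define $S^0$ by adding to $\mathcal M$ the constraints
$$w-2a^\top x+\|a\|^2\ge3d\epsilon\qquad(a\in\mathcal V). \tag{17}$$
For $z\in S^0$, choosing $a$ nearest to $x$ gives
$$\sum_{i\le d}R(z)_{ii}=w-\|x\|^2\ge2d\epsilon .$$
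So $\|R(z)\|_2\ge2\epsilon$, and no point is $\epsilon$-feasible.

*Infeasibility requires many constraints.* When $z\in\mathcal M$ and $R(z)=0$, constraint (17) reads $\|x-a\|^2\ge3d\epsilon$. Suppose that the constraints indexed by $\mathcal V'\subseteq\mathcal V$ exclude all such points. Then the corresponding balls cover the cube. The unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$, so
$$|\mathcal V'|\ge\left(\frac{4}{6\pi e\,d\epsilon}\right)^{d/2}\ge(13d\epsilon)^{-d/2}. \tag{18}$$

*Each cut uses few constraints.* Suppose that a convex set $X$ contains no point satisfying all of (17). Project $X$ onto $(x,w)\in\mathbb R^{d+1}$. By Helly's theorem, at most $d+2$ of the constraints already exclude all of $X$.

Suppose that $T$ cuts make the relaxation empty, and let $\mathcal M^t$ be $\mathcal M$ intersected with the first $t$ cuts. The validity of cut $t+1$ means that (17) excludes eight convex sets. Four of them consist of the points of $\mathcal M^t$ that violate one outer breakpoint. The other four consist of the points of $\mathcal M^t\cap\mathcal T_{rs}$ that violate the cut. At the end, (17) also excludes $\mathcal M^T$. Collecting $d+2$ or fewer constraints for each of these sets gives a set $\mathcal V'$ with
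$$|\mathcal V'|\le(8T+1)(d+2).$$

Let $z\in\mathcal M$ satisfy $R(z)=0$ and the constraints indexed by $\mathcal V'$. If $z\in\mathcal M^t$, then $z$ respects the outer breakpoints of cut $t+1$. It therefore lies in one of the terms and satisfies that cut. By induction, $z\in\mathcal M^T$, a contradiction. Hence (18) applies, and
$$(8T+1)(d+2)\ge(13d\epsilon)^{-d/2}.$$

*Choice of $d$.* Take $\epsilon_0=10^{-8}$ and $d=\min\{n,\lfloor\epsilon_0/\epsilon\rfloor\}$. Then $Y:=1/(d\epsilon)\ge10^8$. Since $d+2\le3^d$, the last inequality forces $T\ge1$, and then
$$T\ge\tfrac19(Y/117)^{d/2}\ge(Y/10^4)^{d/2}\ge Y^{d/4}.$$
If $d=n$, this is at least $(1+Y)^{n/8}=E^{1/8}$. Otherwise $d\ge\epsilon_0/(2\epsilon)$, and (2) gives $T\ge e^d\ge E^{\epsilon_0/2}$. ∎

**Remark 1.** These instances have many constraints. For instances of polynomial size, exponential dependence of the running time on $1/\epsilon$ follows from the exponential time hypothesis (Impagliazzo and Paturi, 2001). Encode a 3-SAT formula by $x=y\in[0,1]^n$, $W_{ii}=x_i$, and the usual clause inequalities. Here $r_xr_y=n/4$. For $\epsilon=4/(5n)$, an $\epsilon$-feasible point has $x_i(1-x_i)\le1/5$. Each coordinate is then at distance less than $1/3$ from $\{0,1\}$, and rounding satisfies every clause. Under that hypothesis, no algorithm runs in $2^{o(1/\epsilon)}$ times a polynomial in the input size.

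The next result shows that a dimension-free bound requires giving up both prescribed bases and vertex solutions.

**Theorem 4.** *Let $\epsilon<1/2$.*

*(i) For every pair of orthonormal bases, some instance satisfying Assumption 1 has no $\epsilon$-feasible point and requires more than $nm/2$ basis cuts to become empty.*

*(ii) For $n=1$ and every $m$, some feasible instance satisfying Assumption 1 requires at least $(1-\epsilon^2)m$ linear cuts, of any kind, before the relaxation has an $\epsilon$-feasible extreme point.*

*Proof.* (i) Let $S^0$ consist of the points with $x=y=0$ and
$$W=\frac1{\sqrt{nm}}\sum_{i,j}w_{ij}\,\bar u_i\bar v_j^\top,\qquad0\le w_{ij}\le1,\qquad\sum_{i,j}w_{ij}\ge nm/2.$$
The unit vectors $\sum_i\bar u_i/\sqrt n$ and $\sum_j\bar v_j/\sqrt m$ show that $\|R(z)\|_2\ge1/2$ on $S^0$. Given at most $nm/2$ basis cuts, set $w_{ij}=0$ for the pairs used and $w_{ij}=1$ for the others. This point belongs to $S^0$ and has $\rho=0$ for every disjunction used. By induction, it survives all the cuts.

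(ii) Let $S^0=\{(0,0,W):|W_{1j}|\le1/\sqrt m,\ j\in[m]\}$, which contains the feasible point $0$. After $T$ cuts, at least $m-T$ of these bounds are tight at any extreme point. Such a point has $\|R(z)\|_2^2\ge1-T/m$. ∎

**Corollary 1.** *Let $\gamma=\epsilon\le\epsilon_0$. Over the instances satisfying Assumption 1, the smallest worst-case number of cuts achievable by a pure cutting plane algorithm using the disjunctions (3) is $E^{\Theta(1)}$. If only basis cuts for prescribed orthonormal bases are allowed, it is $(mE)^{\Theta(1)}$.*

*Proof.* The upper bounds follow from Theorems 1 and 2, because $1/\epsilon\le E$. The first lower bound is Theorem 3. For basis cuts, the worst-case number $T$ satisfies $T\ge E^{\Omega(1)}>1$ by Theorem 3, and $T>m/2$ by Theorem 4(i). Hence $T^2\ge2T>m$, and $T\ge(mE)^{\Omega(1)}$. ∎

## 6 Conclusion

For normalized bilinear programs with the residual measured in the spectral norm, we have determined the worst-case number of four-term disjunctive cuts up to a polynomial, in all dimensions and at all sufficiently small tolerances. At fixed relative accuracy, this number is bounded independently of the size of the problem. The separation routine of Rahimian and Mehrotra attains the bound once vertex enumeration is replaced by convex subproblems. Singular vectors remove the dependence on the dimension, whereas prescribed bases cost a polynomial factor.

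We have not determined the best constants in the exponents, or the bit complexity of an inexact implementation. It also remains to be tested whether minimizers of the potential (10) are useful separation points in practice.
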